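# Exact Privacy-Preserving Dynamic Average Consensus via Velocity Decomposition: A Sharp Keyless Threshold under Bounded Relative Velocities

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic average consensus, $n$ agents track the mean of their time-varying reference signals. We study privacy against an external eavesdropper who reads every link, when the agents share no keys. We first show that if an algorithm guarantees an ultimate error $\epsilon$ for all bounded signals with bounded derivatives, then its messages determine every signal asymptotically to within $2n\epsilon$. We then avoid this obstruction by using known bounds on the relative velocities of neighbors. Under these bounds, a velocity decomposition scheme ensures that 1) the tracking error tends to zero at any prescribed rate; and 2) any family of signals reproduces the observed messages once a common ripple is added to it. The ripple is arbitrarily small, vanishes outside a time set of arbitrarily small measure, and has speed at most $\nu$. Such an algorithm exists if and only if $\nu$ exceeds the bottleneck spanning-tree value of the velocity bounds. If the signals share a Brownian disturbance, privacy also holds in total variation over the infinite horizon. The scheme uses synchronized clocks, exact samples and a growing bit rate. It is applied to formation control.

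## 1. Introduction

Dynamic average consensus is a basic tool in distributed estimation and multi-robot coordination [1]. Linear algorithms track the average with an error governed by the relative velocities of the signals [1, 2], and nonsmooth algorithms remove this error when velocity bounds are known [3]. The transmitted states, however, can disclose the signals.

Several remedies have been proposed. Kia, Cortés and Martínez [4] add a common signal, unknown to the eavesdropper, to the messages. Zhang, Li, Wang, Louati and Chen [5] extend the state decomposition of [6] and need no shared secret. They prove that their errors are ultimately bounded, with a reduced convergence rate, and that any change of one agent's signal is compatible with the messages. Differential privacy with exact convergence is obtained in [7] under decay conditions on the signals. Most recently, Maithripala and Lin [8] and Maithripala, Qiu and Lin [9] restore the conventional rate with constant and sinusoidal masks. Both methods need encrypted links at initialization, leave a nonzero error bound, and hide only changes that preserve the average.

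In this paper, we strengthen the convergence and privacy theorems of [5] against the same eavesdropper, again without keys. We first show that the privacy in [5] depends on leaving the error bound unspecified. No keyless algorithm can combine it, for all bounded signals and all time, with a guaranteed error bound. We then assume known bounds on relative velocities, as one already does to guarantee the accuracy of the conventional algorithm. Under this assumption we obtain exact tracking at any rate, while hiding all signals simultaneously, including their average and their differences, up to a vanishing common ripple. We determine the exact threshold for the speed of this ripple, over all keyless algorithms and on every connected graph. Without known bounds, tracking remains exact and privacy holds on each finite observation interval.

The scheme draws secrecy from motion that neighbors have in common. Obtaining secrecy from correlated observations is due to Maurer [10] and to Ahlswede and Csiszár [11], and it has been applied to plant states [12] and shared motion [13]. Our simplest code is a quantized form of the helper-data method of [14]. The optimal code uses ideas from zero-error list decoding [15] and interactive communication [16], and the lower bounds use the rectangle property of protocols [17]. The contributions here are the consensus guarantees, the sharp threshold, and the code that attains it.

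Section 2 gives the model and the privacy definition, and Section 3 gives the attack. Section 4 presents the scheme and the main results. Section 5 treats formation control, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Dynamic Average Consensus

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph on $n\ge2$ agents, with adjacency matrix $[a_{ij}]$ and algebraic connectivity $\lambda_2$. Throughout, $\|\cdot\|$ is the maximum norm.

A *profile* is a tuple $r=(r_1,\dots,r_n)$ of continuous signals $r_i:[0,\infty)\to\mathbb R^m$. We write $f_i=\dot r_i$ where the derivative exists, and $r+c$ for the profile obtained by adding one signal $c$ to every $r_i$. Agent $i$ observes $r_i$ and forms an estimate $x_i$ of $r^*=\frac1n\sum_jr_j$.

Let $\mathcal B$ be the class of bounded Lipschitz profiles, which is the class considered in [5]. Given edge bounds $\Gamma=(\gamma_{ij})$ with $\gamma_{ij}\in(0,\infty]$, define

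$$
\mathcal B_\Gamma=\{r\in\mathcal B:\ \|f_i(t)-f_j(t)\|\le\gamma_{ij}\text{ a.e., for all }(i,j)\in\mathcal E\},
$$

$$
\gamma^*=\min_{\mathcal T}\ \max_{(i,j)\in\mathcal T}\gamma_{ij},\tag{1}
$$

where $\mathcal T$ ranges over the spanning trees of $\mathcal G$. No bound on positions or on absolute velocities is assumed known.

Finite bounds $\gamma_{ij}$ are what one uses to tune the conventional algorithm

$$
\dot x_i=f_i+\kappa\sum_ja_{ij}(x_j-x_i),\qquad x_i(0)=r_i(0),\tag{2}
$$

whose ultimate error bound is proportional to the relative velocities divided by $\kappa\lambda_2$ [1].

### 2.2. Privacy Definition

The eavesdropper knows the graph and the algorithm and has unlimited computing power. It sees the *record* $I$ of all messages on all links at all times.

**Definition 1.** A *keyless algorithm* specifies, for each agent $i$, a set $\mathcal A_i$ of triples $(r_i,x_i,I)$. A triple belongs to $\mathcal A_i$ if agent $i$, holding $r_i$ and receiving its incoming messages in $I$, sends its outgoing messages in $I$ and outputs $x_i$ for some value of its private choices.

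An *execution* is a triple $(r,x,I)$ with $(r_i,x_i,I)\in\mathcal A_i$ for all $i$. In this case we say that $r$ *produces* $I$. The algorithm has *accuracy* $\epsilon$ on a class $\mathcal R$ if each $r\in\mathcal R$ has an execution, and all its executions satisfy

$$
\limsup_{t\to\infty}\|x_i(t)-r^*(t)\|\le\epsilon\qquad\text{for all }i.
$$

It is *exact* if it has accuracy $0$.

This model includes (2), state decomposition, and nonlinear or sampled algorithms with real-valued messages. It excludes shared variables that do not appear in the record, such as keys or a jointly selected sliding-mode value of $\operatorname{sgn}(0)$.

**Definition 2.** Let $0<\nu<\infty$. An algorithm is *$\nu$-private* on $\mathcal B_\Gamma$ if there is $\rho_0<\infty$ with the following property. For every record $I$ produced by a profile in $\mathcal B_\Gamma$ and every $\bar r\in\mathcal B_\Gamma$, there is a $\nu$-Lipschitz signal $c$, with $\sup_t\|c(t)\|\le\rho_0$, such that $\bar r+c$ produces $I$.

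We call $c$ a *ripple*. All entries of $\bar r$ may equal an arbitrary bounded Lipschitz signal, so the eavesdropper can find no finite range for any $r_i(t)$ or $f_i(t)$. This is the privacy requirement of [5]. In addition, $\bar r+c\in\mathcal B_\Gamma$, so any accuracy guaranteed on this class also holds in the alternative execution.

## 3. Privacy Attack Model

The state decomposition of [5] transmits $x_i^\alpha$ and keeps $x_i^\beta$ hidden, where

$$
\begin{aligned}
\dot x_i^\alpha&=f_i^\alpha+\kappa\sum_ja_{ij}(x_j^\alpha-x_i^\alpha)+\kappa(x_i^\beta-x_i^\alpha),\\
\dot x_i^\beta&=f_i^\beta+\kappa(x_i^\alpha-x_i^\beta).
\end{aligned}\tag{3}
$$

The private choices obey $f_i^\alpha+f_i^\beta=2f_i$ and $x_i^\alpha(0)+x_i^\beta(0)=2r_i(0)$. From the record, the eavesdropper can compute

$$
\hat r_i=x_i^\alpha-\tfrac12Z_i,\qquad Z_i(t)=\kappa\int_0^t\sum_ja_{ij}(x_j^\alpha-x_i^\alpha)\,d\tau.\tag{4}
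$$

**Theorem 1.**

1. *Under (3), $r_i-\hat r_i=(x_i^\beta-x_i^\alpha)/2$. Hence the eavesdropper's error never exceeds the larger of the two sub-states' tracking errors.*
2. *Let a keyless algorithm have accuracy $\epsilon$ on $\mathcal R$, and let $r\in\mathcal R$ and $\bar r$ produce the same record. Let $\emptyset\ne U\subsetneq\mathcal V$, and suppose that the profile equal to $\bar r$ on $U$ and to $r$ elsewhere lies in $\mathcal R$. Then*

$$
\limsup_{t\to\infty}\Big\|\sum_{i\in U}\big(\bar r_i(t)-r_i(t)\big)\Big\|\le2n\epsilon.\tag{5}
$$

*Proof.* Adding the equations in (3) and integrating gives $x_i^\alpha+x_i^\beta=2r_i+Z_i$. The first claim follows from (4) and the triangle inequality.

For the second, let $(r,x,I)$ and $(\bar r,\bar x,I)$ be executions. Take $(\bar r_i,\bar x_i)$ for $i\in U$ and $(r_i,x_i)$ for $i\notin U$. By Definition 1, this is again an execution with record $I$. Fix $j\notin U$. The same estimate $x_j$ then tracks both $r^*$ and $r^*+\frac1n\sum_{i\in U}(\bar r_i-r_i)$ with accuracy $\epsilon$, which gives (5). ∎

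For $\mathcal R=\mathcal B$ and $\bar r\in\mathcal B$, any singleton can serve as $U$. The record therefore determines each signal asymptotically to within $2n\epsilon$.

**Remark 1.** This does not contradict Theorem 3 of [5], whose alternative executions displace a hidden sub-state by twice the change in the signal. Any algorithm with finite accuracy on $\mathcal B$ acquires that kind of privacy if agents may add arbitrary private bounded Lipschitz offsets to their inputs. The errors stay ultimately bounded, but no bound is guaranteed.

## 4. Privacy Preservation via Velocity Decomposition

We first describe how agent $i$ sends one bit $b$ to a neighbor $j$. On a public window $[a,a+\tau]$, they measure the mean velocities of their first coordinates,

$$
u=\frac{r_{i,1}(a+\tau)-r_{i,1}(a)}{\tau},\qquad v=\frac{r_{j,1}(a+\tau)-r_{j,1}(a)}{\tau}.
$$

If $r_i-r_j$ is $\gamma$-Lipschitz, then $|u-v|\le\gamma$. The sender decomposes $\lfloor u/\gamma\rfloor=u^\alpha+3u^\beta$, with $u^\alpha\in\{0,1,2\}$. It discloses $u^\alpha$ and hides $b$ with the parity of $u^\beta$, by sending

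$$
w=\big(\lfloor u/\gamma\rfloor+3b\big)\bmod6.\tag{6}
$$

The receiver outputs $0$ if $w-\lfloor v/\gamma\rfloor$ is congruent to $-1$, $0$ or $1$ modulo $6$, and outputs $1$ otherwise.

More generally, a *code with factor $\theta_0$* uses $M$ windows, which give vectors $u,v\in\mathbb R^M$, and a finite set $\mathcal W$ of possible conversations. For each parameter $\gamma>0$, it must have two properties.

- **(C1)** For all inputs, the conversation lies in $\mathcal W$ and the receiver outputs a bit. If $\|u-v\|\le\gamma$, this bit is $b$, whatever the private choices.
- **(C2)** For all $u,v,b$ and every $w\in\mathcal W$, there is $s\in\mathbb R^M$ with $\|s\|\le\theta_0\gamma$ such that the inputs $u+s$, $v+s$, $b$ give $w$ for suitable private choices.

The rule (6) is a code with factor $3$. Indeed, the two floors differ by at most one when $|u-v|\le\gamma$, and the shifts $-2\gamma,-\gamma,\dots,3\gamma$ give all six symbols. Interaction brings the factor arbitrarily close to one.

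**Lemma 1.** *For every integer $g\ge1$, there is a three-message code with factor $1+1/g$.*

*Proof.* See Appendix A. ∎

The consensus scheme has the following public design data:

- a rooted spanning tree $\mathcal T$;
- a code with factor $\theta_0$, and a number $\theta>\theta_0$;
- a positive nondecreasing function $\gamma(t)$;
- positive nonincreasing functions $E(t)$ and $\rho(t)$;
- constants $R>0$ and $\eta\in(0,1]$.

Put $t_0=0$ and

$$
\gamma_k=\gamma(t_k),\qquad\delta_k=\frac{E(t_k+3)}4,\qquad h_k=\min\Big\{1,\frac{\delta_k}{n\gamma_k}\Big\},\qquad t_{k+1}=t_k+h_k.\tag{7}
$$

Both $\delta_k$ and $h_k$ are nonincreasing. Also $t_k\to\infty$, because $h_k$ is bounded away from zero while $t_k$ is bounded. Let $N_k\ge2$ be a power of two with $N_k\delta_k\ge R(1+t_k)^2$. Stage $k$ occupies $[t_k,t_{k+1})$ and has three steps.

1. Agent $i$ computes $y_i=\lfloor r_i(t_k)/\delta_k\rfloor\in\mathbb Z^m$.
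2. Partial sums of the $y_i$ modulo $N_k$ are passed up the tree, and the total is passed down. The bits are sent one at a time in a fixed order, each by the code with parameter $\gamma_k$ on fresh windows. Let $\Sigma_i$ be agent $i$'s copy of the total.
3. Agent $i$ sets $\zeta_i[k]=\frac{\delta_k}{n}\langle\Sigma_i-ny_i\rangle$, where $\langle\cdot\rangle$ is the representative modulo $N_k$ in $[-N_k/2,N_k/2)^m$.

The estimate, which is never transmitted, is

$$
x_i=r_i+z_i,\qquad z_i(t_0)=z_i(t_1)=0,\qquad z_i(t_{k+2})=\zeta_i[k],\tag{8}
$$

with $z_i$ linear between consecutive $t_k$. This is causal because $\zeta_i[k]$ is known by time $t_{k+1}$.

Number all windows chronologically as $[a_l,a_l+\tau_l]$, $l\ge1$. They are fixed in advance so that the *slots* $[a_l,a_l+2\tau_l]$ are disjoint, and so that those of stage $k$ lie in $(t_k,t_{k+1})$ and satisfy

$$
\tau_l\le\min\Big\{\frac{\rho(t_{k+1})}{\theta\gamma_k},\ \frac{\eta}{2^{l+1}}\Big\}.\tag{9}
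$$

This is possible since each stage has finitely many windows. Each conversation takes place at fixed times within its stage, after its last slot and before the next slot.

We establish convergence first, and then privacy.

**Theorem 2.** *Suppose that, for some $T_0\ge0$, the difference $r_i-r_j$ is $\gamma(T_0)$-Lipschitz on every edge of $\mathcal T$. Then there is $T<\infty$ such that every execution of $r$ satisfies*

$$
\|x_i(t)-r^*(t)\|\le E(t)\qquad\text{for all }i\text{ and all }t\ge T.
$$

*If $T_0=0$ and $R>2n(\Delta+n\gamma(0)+\delta_0)$, where $\Delta=\max_i\|r^*(0)-r_i(0)\|$, then one can take $T=t_2$.*

*Proof.* Put $\bar\gamma=\gamma(T_0)$ and $e_i=r^*-r_i$. Summing along tree paths shows that $e_i$ is $n\bar\gamma$-Lipschitz. In stage $k$, let $D_i=\sum_j(y_j-y_i)$. All rounding errors $r_j(t_k)-\delta_ky_j$ lie in $[0,\delta_k)^m$, so

$$
\Big\|\frac{\delta_k}{n}D_i-e_i(t_k)\Big\|\le\delta_k.\tag{10}
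$$

Hence $\delta_k\|D_i\|\le n(\Delta+n\bar\gamma t_k+\delta_0)$. Choose $k_0$ such that, for all $k\ge k_0$, we have $t_k\ge T_0$ and this bound is less than $R(1+t_k)^2/2$. Under the additional hypothesis, $k_0=0$ works.

Let $k\ge k_0$. Since $\gamma_k\ge\bar\gamma$, all bits of stage $k$ are decoded correctly by (C1). Thus $\Sigma_i-ny_i\equiv D_i\pmod{N_k}$. Since $\|D_i\|<N_k/2$, it follows that $\zeta_i[k]=\delta_kD_i/n$.

For $t\in[t_{k+2},t_{k+3}]$, the value $z_i(t)$ is a convex combination of $\zeta_i[k]$ and $\zeta_i[k+1]$, and $t-t_k\le3h_k\le3$. Applying (10) to both stages gives

$$
\|x_i(t)-r^*(t)\|=\|z_i(t)-e_i(t)\|\le\delta_k+3n\bar\gamma h_k\le4\delta_k=E(t_k+3)\le E(t).
$$

Take $T=t_{k_0+2}$. ∎

**Remark 2.** The guarantee in [5] is convergence to a neighborhood of $r^*$ at rate $\frac\kappa2\big(\lambda_2+2-\sqrt{\lambda_2^2+4}\big)$. In [8, 9] the rate is $\kappa\lambda_2$. Here $E(t)$ may tend to zero as fast as desired. The cost is a growing bit rate, although every bounded interval carries finitely many bits.

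**Theorem 3.** *Let $I$ be any record of the scheme, and let $\bar r$ be any profile. There is a $C^\infty$ signal $c$ such that $\bar r+c$ produces $I$ and*

$$
\|c(t)\|\le\rho(t),\qquad\|\dot c(t)\|\le\theta\gamma(t)\qquad\text{for all }t\ge0.\tag{11}
$$

*Moreover, $c$ and $\dot c$ vanish outside the slots, whose total length is at most $\eta$.*

*Proof.* Since $\theta/\theta_0>1$, smoothing a trapezoid gives a $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that vanishes outside $(0,2)$ and satisfies $\psi(1)=1$ and $|\psi'|\le\theta/\theta_0$. We look for $c$ in the form

$$
c(t)=\sum_{l\ge1}s_l\,\tau_l\,\psi\Big(\frac{t-a_l}{\tau_l}\Big)\,\mathbf e_1,\tag{12}
$$

where $\mathbf e_1$ is the first coordinate vector and $|s_l|\le\theta_0\gamma_k$ in stage $k$.

The pulses in (12) occupy disjoint slots, and only finitely many meet any bounded interval. Thus $c$ is smooth. The bounds (11) and the claim on total length follow from (9) and the monotonicity of $\rho$ and $\gamma$.

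Pulse $l$ adds exactly $s_l$ to every agent's mean velocity on window $l$. It changes no other window and no sample $r_i(t_k)$.

We choose the coefficients one bit at a time. Suppose that the coefficients and private choices for all earlier bits have been fixed, and that the earlier conversations agree with $I$. The next bit $b$ depends only on the samples $\bar r_i(t_k)$ and on bits decoded earlier, so it is already determined.

Let $u,v$ be the mean velocities of the sender and the receiver under $\bar r$ on this bit's windows. Let $w$ be the corresponding conversation in $I$. Property (C2) supplies coefficients for these windows, and private choices, that give $w$. The new pulses do not affect earlier conversations. Induction therefore defines an execution of $\bar r+c$ whose whole record is $I$. ∎

We can now state the main result.

**Theorem 4.** *Let $\mathcal G$ be connected, let $n\ge2$ and $0<\nu<\infty$, and let $\gamma^*$ be given by (1).*

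1. *If $\nu>\gamma^*$, there is a keyless algorithm that is exact and $\nu$-private on $\mathcal B_\Gamma$. Its eventual error bound $E(t)\to0$, ripple bound $\rho(t)$ and ripple duration $\eta$ can be prescribed freely, as in Theorems 2 and 3.*
2. *If $\nu\le\gamma^*$, no keyless algorithm with finite accuracy on $\mathcal B_\Gamma$ is $\nu$-private.*

*Proof.* For the first claim, take a tree attaining (1). Set $\gamma(t)\equiv\gamma^*$ and $\theta=\nu/\gamma^*$, and use Lemma 1 with $1+1/g<\theta$. Theorems 2 and 3 give the claim, with $\rho_0=\rho(0)$.

For the second, note that by (1) the edges with $\gamma_{ij}<\gamma^*$ do not connect $\mathcal V$. Let $U$ be one component of the graph they form on $\mathcal V$. Every edge of $\mathcal G$ leaving $U$ has $\gamma_{ij}\ge\gamma^*\ge\nu$.

Suppose that an algorithm has accuracy $\epsilon<\infty$ and is $\nu$-private. Let $I$ be a record of the zero profile, and choose $\mu\in\mathbb R^m$ with $\|\mu\|>2n\epsilon+\rho_0$. By Definition 2, the profile with all entries equal to $\mu+c$ produces $I$, for some $\nu$-Lipschitz $c$ bounded by $\rho_0$.

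The profile equal to $\mu+c$ on $U$ and to zero elsewhere lies in $\mathcal B_\Gamma$. Indeed, its relative speed is at most $\nu$ on edges leaving $U$, and is zero on all other edges. Now (5) gives $|U|(\|\mu\|-\rho_0)\le2n\epsilon$, a contradiction. ∎

In particular, finite accuracy and $\nu$-privacy are compatible for some $\nu$ exactly when the edges with finite bounds connect the network.

**Remark 3.** The same threshold governs a much weaker requirement. Let all $\gamma_{ij}$ equal a finite $\gamma$, and restrict $\mathcal B_\Gamma$ by a public speed limit $\|f_i\|\le F$.

If $F\le\gamma$, apply Theorem 1 to this class with $r=0$ and $U=\{i\}$. Under any keyless algorithm of accuracy $\epsilon$, a record of the zero profile then confines every signal asymptotically to a ball of radius $2n\epsilon$.

If $F>\gamma$, take $\nu=F$ in Theorem 4. Every record is then produced by profiles in the restricted class within $\rho(t)$ of any constant profile.

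When no bounds are known, the following still holds.

**Corollary 1.** *Let $\gamma(t)\to\infty$ and $E(t)\to0$. The scheme is exact on all of $\mathcal B$. For every record $I$, every $T<\infty$ and every $\bar r\in\mathcal B$, there is $c$ satisfying (11) such that $\bar r+c$ lies in $\mathcal B$ and produces a record equal to $I$ on $[0,T]$.*

*Proof.* Each profile in $\mathcal B$ satisfies the hypothesis of Theorem 2 for some $T_0$. In (12), keep only the pulses of stages with $t_k\le T$. There are finitely many, so $c$ is bounded and Lipschitz. ∎

By Theorem 1, the corollary cannot be extended to $T=\infty$.

**Remark 4.** As in [5], these results say which explanations the record cannot exclude. An eavesdropper who also knows that the common velocity varies little between short windows may be able to reject the ripples. The next theorem gives a condition under which the protection is statistical.

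**Theorem 5.** *Use the code (6). Let the signals be $\bar r+\sigma W$, where $\bar r$ is a deterministic profile, $\sigma>0$, and $W$ is a standard Brownian motion in $\mathbb R^m$ that the eavesdropper does not observe. Choose the windows of each stage $k$ to satisfy, in addition to (9),*

$$
q_l:=\exp\Big(-\frac{\pi^2\sigma^2}{18\gamma_k^2\tau_l}\Big)\le\frac{\eta}{2^{l+2}}.
$$

*Then, for any two choices of $\bar r$, the laws of the infinite records are within $\eta$ in total variation. If $\bar r$ satisfies the hypothesis of Theorem 2, its conclusion holds on every sample path.*

*Proof.* The disturbance cancels in $r_i-r_j$, which proves the last claim.

Condition on $W$ up to time $a_l$. This fixes the earlier symbols and the bit sent on window $l$. The sender's mean velocity $u$ is conditionally Gaussian, with some mean $\mu$ and variance $\sigma^2/\tau_l$. The density of $u$ modulo $6\gamma_k$, relative to the uniform law, has the Fourier series

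$$
1+2\sum_{j\ge1}q_l^{\,j^2}\cos\frac{2\pi j(u-\mu)}{6\gamma_k}.
$$

Its total variation distance from the uniform law is at most $\sum_{j\ge1}q_l^{\,j^2}\le2q_l$.

A uniform residue gives a uniform symbol in (6). After averaging, the law of symbol $l$ given the earlier symbols is therefore within $2q_l$ of uniform. Couple the symbols successively with an independent, identically distributed uniform sequence. The two sequences differ with probability at most $\sum_l2q_l\le\eta/2$. The law of the uniform sequence does not depend on $\bar r$, so the triangle inequality completes the proof. ∎

## 5. Application to Formation Control

As in [5], let robot $i$ monitor a planar target with position $r_i$ and bounded velocity $f_i$. The robot must hold a constant offset $o_i$ from the targets' center $r^*$. Assume that neighboring targets have relative speed at most a known $\gamma$, and that the eavesdropper sees the messages but not the vehicles.

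We use the standard look-ahead point $\chi_i$ of a unicycle, at distance $\ell>0$ in front of its axle. The map from the linear and angular velocities to $\dot\chi_i$ has determinant $\ell$. The robot can therefore impose

$$
\dot\chi_i=\dot x_i-\lambda(\chi_i-x_i-o_i),\qquad\lambda>0,
$$

where $\dot x_i=f_i+\dot z_i$ is known locally. By Theorem 2, for all large $t$,

$$
\|\chi_i(t)-r^*(t)-o_i\|\le E(t)+e^{-\lambda t}\|\chi_i(0)-x_i(0)-o_i\|.
$$

With $E(t)\to0$, the formation converges around the true center. The controller sends no additional messages, so Theorem 3 continues to apply.

For the targets simulated in [5], one may take $\gamma=0.4$. Suppose that $u=0.57$, $v=0.27$ and $b=1$. Then (6) gives $w=4$, and the receiver decodes $1$. A common velocity change of $-1.2$, with $b=0$, gives the same symbol, and the receiver decodes $0$.

## 6. Conclusion

Known bounds on relative velocities allow exact dynamic average consensus without keys, while hiding the entire signal profile from an external eavesdropper up to a vanishing common ripple. This is possible precisely when the permitted ripple speed exceeds $\gamma^*$.

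The scheme requires a spanning tree, a global schedule and exact samples, and it does not protect against curious participants. The code of Lemma 1 is very long and serves to establish the threshold, whereas (6) uses one symbol per bit. Short near-optimal codes and robustness to independent sensor noise are left open.

## Appendix A. Proof of Lemma 1

*Proof.* Put $P=2g+2$ and $\mathcal J=\{0,1\}^{2P}$. Use one window for each map $\phi:\mathcal J\to\mathbb Z_P$, and write

$$
A_\phi=\lfloor gu_\phi/\gamma\rfloor,\qquad B_\phi=\lfloor gv_\phi/\gamma\rfloor,\qquad d_\phi=A_\phi-B_\phi.
$$

All congruences below are modulo $P$. The three messages are as follows.

1. The sender privately chooses any $J\in\mathcal J$ of parity $b$. It sends $w_\phi=(A_\phi+\phi(J))\bmod P$ for all $\phi$.
2. The receiver forms the list $\mathcal L$ of all $J'\in\mathcal J$ such that $w_\phi-B_\phi-\phi(J')\not\equiv g+1$ for every $\phi$. It privately chooses, and sends, any set $S$ of $P-2$ coordinates on which the members of $\mathcal L$ have distinct restrictions.
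3. The sender sends $J|_S$. The receiver outputs the parity of the member of $\mathcal L$ with this restriction, or $0$ if there is none.

Let $\mathcal W$ consist of all triples of messages of these formats. The list depends only on $J$ and $d$:

$$
\mathcal L(J,d)=\{J':\ \phi(J)-\phi(J')+d_\phi\not\equiv g+1\text{ for all }\phi\}.\tag{A.1}
$$

*The set $S$ exists.* If $\mathcal L$ contained $P$ distinct strings, some $\phi$ would map them onto $\mathbb Z_P$, and one of them would violate (A.1). Thus $|\mathcal L|\le P-1$.

Start with no coordinates. While two members of $\mathcal L$ have the same restriction, add a coordinate on which they differ. Each step increases the number of distinct restrictions, so at most $P-2$ steps occur. Pad the resulting set to size $P-2$. (This is Bondy's separation bound [18].)

*Property (C1).* If $\|u-v\|\le\gamma$, then $|d_\phi|\le g$, so $d_\phi\not\equiv g+1$ for every $\phi$. Hence $J\in\mathcal L$. The third message identifies $J$, and the output is $b$.

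*Few strings are ambiguous.* Fix any integer vector $d$. Call $J$ *ambiguous* if $\mathcal L(J,d)$ contains a string other than $J$. We claim that at most $2P-2$ strings are ambiguous.

Suppose otherwise. For $a=1,\dots,P$ in turn, choose an ambiguous $J_a$ that appears in no earlier pair, and choose $J_a'\in\mathcal L(J_a,d)\setminus\{J_a\}$. This is possible because the earlier pairs contain at most $2P-2$ strings.

Define a map $\phi$ in the same order. At step $a$, give $J_a'$ the value $0$ if it has no value yet. The string $J_a$ has no value yet, so we may set $\phi(J_a)=\phi(J_a')+a$. Extend $\phi$ arbitrarily to $\mathcal J$.

The differences $\phi(J_a)-\phi(J_a')$ now cover $\mathbb Z_P$. One of them is congruent to $g+1-d_\phi$, which contradicts (A.1) and proves the claim.

*Property (C2).* Fix $u,v,b$, and hence $d$. Fix also a desired conversation $((w_\phi),S,y)\in\mathcal W$. The number of strings with parity $b$ and restriction $y$ on $S$ is

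$$
2^{2P-(P-2)-1}=2^{P+1}>2P-2.
$$

The sender can therefore choose such a string $J$ that is not ambiguous.

For each $\phi$, choose $k_\phi\in\{-g,\dots,g+1\}$ with $A_\phi+k_\phi+\phi(J)\equiv w_\phi$, and put $s_\phi=k_\phi\gamma/g$. Then $\|s\|\le(1+1/g)\gamma$.

Adding $s$ to both inputs increases $A_\phi$ and $B_\phi$ by $k_\phi$ and leaves $d$ unchanged. The first message is thus $(w_\phi)$, and the list is contained in $\{J\}$. Every set of $P-2$ coordinates is then allowed, so the receiver can choose $S$. The sender's reply is $y$, as required. ∎
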